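# A Circle Criterion Gives Sampled-Data Primal-Dual MPC Exponential Stability and Exact Input Constraints at Every Gain and Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) becomes very cheap when the optimizer is replaced by one primal-dual gradient step per sample. Moriyasu, Kawaguchi and Kashima gave a stability condition for such a sampled-data loop. However, their condition limits the product of the controller gain and the sampling period, their controller needs an online step-size test, and the constraints can be violated. In this paper, we remove these restrictions with a modified controller whose update is in closed form. We consider a stable linear plant, a smooth strongly convex cost, and convex constraints that hold strictly at the origin and may be nonsmooth and time-varying. If a continuous-time circle criterion holds, then, after an offline correction of the cost, the loop is globally exponentially stable for every gain and every sampling period, and the input constraints always hold. A discrete-time version needs no correction and is implied by the earlier condition. Additionally, for quadratic costs in at least two variables, the criterion is necessary up to its boundary for stability under all matrix gains and time-varying constraints. For fixed constraints, we also bound the distance to the optimal input.

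## 1 Introduction

Model predictive control (MPC) handles constraints by solving an optimization problem at every sampling instant. On an embedded processor there is often time for only a few solver iterations, even when the plant is linear. Stability must then be established for the plant and the solver together.

Several approaches provide such a guarantee. Time-distributed optimization requires sufficiently many iterations per sample [10]. Schemes that shift the previous solution need fewer, but they rely on terminal ingredients and on a sampling period equal to the prediction step [5,15]. Chen, Bullo and Dall'Anese [2] proved that one iteration of a contractive solver suffices in two cases: for short sampling periods if the ideal loop is contractive, and for all periods under a small-gain condition. Di Gregorio, Carnevale and Notarstefano [4] obtained stability and recursive feasibility under sufficiently fast sampling. The fast-sampling results also cover nonlinear and unstable plants, which we do not treat.

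This study concerns instant MPC (iMPC), introduced by Yoshida, Inoue and Hatanaka [17]. It uses primal-dual gradient (PDG) dynamics as the controller and derives stability from dissipativity. It needs no terminal ingredients and no projection onto the feasible set. Moriyasu, Kawaguchi and Kashima [11] developed its sampled-data version, and their Theorem 18 is the result that we improve.

That theorem leaves several difficulties. Its matrix inequality fails when the product of the gain $\zeta$ and the sampling period $\Delta t$ is large. A step size must be selected online from the closed-loop Lyapunov function, and convergence is not globally exponential in general. The authors also name constraint violation and conservatism as open issues.

Our main contribution is Theorem 11, which concerns a new explicit primal-dual controller for the same class of costs and a larger class of constraints. Its hypothesis is one linear matrix inequality (LMI), which contains neither $\zeta$ nor $\Delta t$ and is implied by the continuous-time condition of [17]. Like that condition, it requires a stable plant. With an offline correction of the cost, we obtain global exponential stability and feasible iterates **for all gains and all sampling periods**. Without the correction, the same conclusions hold for all gains at any period at which the condition of [11] holds for some gain.

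Two further results complement the theorem. For quadratic costs in at least two variables, the LMI cannot be relaxed beyond its boundary if all matrix gains and time-varying constraints are to be covered (Theorem 13). For fixed constraints and $\zeta\Delta t$ bounded below, the input is within $O(k^{-1/2}+\Delta t^{1/3})$ of the optimal input that iMPC aims at (Corollary 15).

The LMI is the circle criterion, which Heath, Wills and Akkermans [7] applied to MPC with an exactly solved quadratic program. What is new is that the certificate for the exact optimizer also certifies a single projection-free step, with no loss from the gain or from sampling. The tools that we borrow are credited where they are used.

Section 2 states the problem, and Section 3 reviews iMPC. Section 4 presents the controller and its analysis. Section 5 gives two examples, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2:=x^\top Px$, and ${\rm Sym}(M):=(M+M^\top)/2$. The vector of ones is $\mathbf 1$, and $[\cdot]_+$ is the componentwise positive part. The operator $\nabla$ acts on $w$. For a componentwise convex $g$, the columns of $\nabla g(w)$ are arbitrary subgradients of its components. We set $0/0:=0$.

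## 2 Problem Statement

The plant is
$$\dot x=A_{\rm c}x+B_{\rm c}u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
Let $(A_h,B_h)$ be its zero-order-hold model with prediction step $\Delta\tau$. The vector $w\in\mathbb R^{n_w}$ collects the predicted inputs and states over $N$ steps, and $Ew$ is the first input. The prediction model is written as $h(w;x):=Cw+Dx=0$, the cost as $f(w)$, and the inequality constraints as $g(w)\le0$. As recalled below, iMPC enforces $h=0$ through a quadratic penalty, which leads to the following problem.

**Problem 1** (Optimal control problem). For a given $c>0$,
$$\underset{w}{\rm minimize}\ \ F(w;x):=f(w)+\tfrac c2\|Cw+Dx\|^2\quad{\rm s.t.}\quad g(w)\le0 .$$

We denote the solution by $w^\circ(x)$. No special structure of $C,D,E$ is used in the analysis. Problem 1 therefore also covers input-constrained MPC with exact dynamics and a quadratic state cost. In this *condensed form*, $w$ is the input sequence and $Cw+Dx$ is the weighted state sequence.

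## 3 Preliminaries

### 3.1 Assumptions

We allow the constraint function to change with the sample index $k$.

**Assumption 2.**

a) $f$ is differentiable, $f(0)=0$ and $\nabla f(0)=0$. There are matrices $0\prec\Sigma\preceq\bar\Sigma$ such that $f-\frac12\|\cdot\|_\Sigma^2$ and $\frac12\|\cdot\|_{\bar\Sigma}^2-f$ are convex.

b) Each $g_k:\mathbb R^{n_w}\to\mathbb R^{n_\mu}$ is componentwise convex, and $g_k(0)<0$.

We scale the components so that $g_k(0)=-\mathbf 1$. The setting of [11] is the case of a fixed differentiable $g$ with $(\Sigma,\bar\Sigma)=(\sigma I,\rho I)$. For a quadratic $f$, both matrices can be taken equal to the Hessian.

### 3.2 Instant MPC

Let $\alpha,\zeta>0$, $\beta\ge0$, $\kappa:=1+2\alpha\beta$ and $\tau:=(1+\alpha\beta)^{-1}$. The iMPC controller is
$$\dot w=-\zeta\big(\nabla f+\nabla g\,\mu+\tau\kappa C^\top(\lambda+\beta h)\big),\qquad \dot\lambda=\zeta\tau(h-\alpha\lambda),\qquad u=Ew,$$
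together with $\dot\mu=\zeta g(w)$, projected so that $\mu\ge0$. For a fixed $x$, its equilibria satisfy $\lambda=h/\alpha$. They are thus the KKT points of Problem 1 with $c=\kappa/\alpha$, and we use this value of $c$ in comparisons with [11,17].

The known stability conditions involve the quadratic form
$$\mathcal Q(w,x,\lambda):=-\|w\|_\Sigma^2-\tau\kappa(Cw)^\top(\lambda+\beta h)+\tau\lambda^\top(h-\alpha\lambda).$$
By [11, Lemma 10], the continuous-time condition of [17] says that, for some $\delta>0$,
$$\mathcal Q+\delta s_{\rm c}(x,Ew)<0\qquad\forall(w,x,\lambda)\ne0. \tag{2}$$
Here $s_{\rm c}$ is a quadratic supply rate with $s_{\rm c}(x,u)\ge x^\top(A_{\rm c}x+B_{\rm c}u)$.

With a sampler and a zero-order holder of period $\Delta t$, the plant becomes
$$x_{k+1}=A_{\rm d}x_k+B_{\rm d}u_k,\qquad A_{\rm d}=e^{A_{\rm c}\Delta t},\quad B_{\rm d}=\int_0^{\Delta t}e^{A_{\rm c}t}B_{\rm c}\,dt .$$
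The controller of [11] is a forward Euler discretization of iMPC, with the terms for the inequality constraints damped by a coefficient $\gamma_k\in(0,1]$. The hypothesis of [11, Theorem 18] is
$$\mathcal Q+\zeta\Delta t\,\mathcal Q_1+\delta s_{\rm d}(x,Ew)<0\qquad\forall(w,x,\lambda)\ne0, \tag{3}$$
where $\mathcal Q_1$ and $s_{\rm d}$ are quadratic forms satisfying
$$\mathcal Q_1\ge\frac{\tau^2}2\|h-\alpha\lambda\|^2,\qquad s_{\rm d}(x,u)\ge\frac{\|A_{\rm d}x+B_{\rm d}u\|^2-\|x\|^2}{2\Delta t}.$$
That theorem asserts global asymptotic stability when each $\gamma_k$ is small enough to decrease a quadratic Lyapunov function.

**Remark 3.** Setting $(w,x)=0$ in (3) gives $\zeta\Delta t<2/(\tau\alpha)$. Moreover, the conclusion of that theorem cannot be made globally exponential for that controller. Take $g(w)=\|w\|^2-1$ and $(w_0,x_0,\lambda_0)=0$. These variables stay at zero, while $\mu_{k+1}\ge\mu_k-\gamma_k\zeta\Delta t$, however large $\mu_0$ is.

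### 3.3 Additional Considerations

Define $H:=\Sigma+cC^\top C$ and $G:=cC^\top D$. We replace (2) and (3) by the following LMI.

**Assumption 4** (Circle criterion). There is $P\succ0$ such that
$$x^\top P(A_{\rm c}x+B_{\rm c}Ew)<w^\top(Hw+Gx)\qquad\forall(w,x)\ne0. \tag{4}$$

Let $\mathcal G(s):=H+G(sI-A_{\rm c})^{-1}B_{\rm c}E$. Since $H\succ0$, the Kalman–Yakubovich–Popov lemma [13] shows that Assumption 4 holds if and only if $A_{\rm c}$ is Hurwitz and
$$\mathcal G({\rm i}\omega)+\mathcal G({\rm i}\omega)^*\succ0\qquad\forall\omega\in\mathbb R. \tag{5}$$

**Lemma 5.** Condition (2) implies Assumption 4 with $P=\delta I$.

**Proof.** Since $\tau(1/\alpha+\beta)=1/\alpha$, we have
$$\mathcal Q(w,x,h/\alpha)=-\|w\|_\Sigma^2-c(Cw)^\top h=-w^\top(Hw+Gx). \tag{6}$$
Substituting $\lambda=h/\alpha$ in (2) gives (4). ∎

## 4 Method

### 4.1 Sampled-data System

While $u_k$ is held, the mean of the state over the sampling interval is $\Phi x_k+\Gamma u_k$, where
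$$\Phi=\frac1{\Delta t}\int_0^{\Delta t}e^{A_{\rm c}t}dt,\qquad \Gamma=\frac1{\Delta t}\int_0^{\Delta t}\!\!\int_0^te^{A_{\rm c}r}B_{\rm c}\,dr\,dt. \tag{7}$$
Averaging the output is a known way to preserve passivity under sampling [3,16]. Feeding this mean to an optimizer would create a nonsymmetric algebraic loop. Only the symmetric part of that loop enters the supply rate, so we can absorb it into the cost.

**Definition 6.** The *averaged design* takes $(\Phi,\Gamma)$ from (7). The *direct design* takes $(\Phi,\Gamma)=(I,O)$. In both cases,
$$T:={\rm Sym}(G\Gamma E),\qquad\tilde H:=H+T,\qquad\tilde G:=G\Phi,$$
$$J(w;x):=f(w)+\tfrac12w^\top(cC^\top C+T)w+w^\top\tilde Gx .$$

Both designs measure only $x_k$. In the direct design, $\nabla J=\nabla F$. In the averaged design, the corrections $T$ and $\tilde G-G$ are $O(\Delta t)$ and are computed offline.

### 4.2 Assumptions

The following discrete-time inequality lets us treat the two designs together.

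**Assumption 7.** There are $P\succ0$ and $\varepsilon>0$ such that, for all $(w,x)$ and with $x^+:=A_{\rm d}x+B_{\rm d}Ew$,
$$\frac{\|x^+\|_P^2-\|x\|_P^2}{2\Delta t}\le w^\top(\tilde Hw+\tilde Gx)-\frac\varepsilon2\big(\|x^+\|_P^2+\|w\|^2\big). \tag{8}$$

Setting $x=0$ gives $\tilde H\succeq\frac\varepsilon2I$, so $J$ is strongly convex in $w$.

**Lemma 8.**

a) Under Assumption 4, the averaged design satisfies Assumption 7 for every $\Delta t>0$, with $P$ and $\varepsilon$ independent of $\Delta t$.

b) If (3) holds for some $\zeta>0$, the direct design satisfies Assumption 7 at the same $\Delta t$.

**Proof.** a) Since (4) is strict, there is $\varepsilon_0>0$ such that, along (1) with a constant input $Ew$,
$$\frac d{dt}\frac12\|x(t)\|_P^2\le w^\top(Hw+Gx(t))-\frac{\varepsilon_0}2\big(\|x(t)\|_P^2+\|w\|^2\big). \tag{9}$$
The case $w=0$ gives $\|e^{A_{\rm c}t}x\|_P\le e^{-\varepsilon_0t/2}\|x\|_P$. Put $\chi:=2\|P^{1/2}B_{\rm c}E\|/\varepsilon_0$. By variation of constants, $\|x^+\|_P\le\|x(t)\|_P+\chi\|w\|$ for $0\le t\le\Delta t$. Hence
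$$\|x^+\|_P^2+\|w\|^2\le2(1+\chi^2)\big(\|x(t)\|_P^2+\|w\|^2\big).$$
The mean of $w^\top(Hw+Gx(t))$ over $[0,\Delta t]$ is $w^\top(\tilde Hw+\tilde Gx(0))$. Averaging (9) therefore gives (8) with $\varepsilon=\varepsilon_0/(2+2\chi^2)$.

b) Put $\lambda=h/\alpha$ in (3), drop $\mathcal Q_1\ge0$, and use (6). With $P=\delta I$, the quadratic form
$$\frac{\|x^+\|_P^2-\|x\|_P^2}{2\Delta t}-w^\top(Hw+Gx)$$
is then negative definite. This gives (8) for a small $\varepsilon>0$. ∎

### 4.3 Controller Design

Choose any gain matrix $Z\succ0$. The scalar gain of iMPC corresponds to $Z=\zeta I$. Define
$$\Lambda:=\bar\Sigma+cC^\top C+T+(\Delta t\,Z)^{-1},\qquad\langle v,w\rangle:=v^\top\Lambda w,\qquad|w|^2:=\langle w,w\rangle .$$
We have $\Lambda\succ\tilde H$, so $\Lambda\succ0$ under Assumption 7. Define also the radial scaling
$$R_k(v):=\frac v{1+\|[g_k(v)]_+\|_\infty}.$$

The controller state consists of $w_k$ and a dual pair $(q_k,b_k)\in\mathbb R^{n_w}\times\mathbb R_{\ge0}$. The pair represents the half-space $\{w:\langle q_k,w\rangle\le b_k\}$. It is reset to $(0,0)$ whenever $g_k\neq g_{k-1}$.

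**Algorithm 1** (Controller update at sample $k$).

1. *Primal step.* Set $y_k=w_k-\Lambda^{-1}\nabla J(w_k;x_k)$, and write $\psi_k(w):=\frac12|w-y_k|^2$.
2. *Dual scaling.* Set $\gamma_k=[\langle q_k,y_k\rangle-b_k]_+/|q_k|^2$ and $v_k=y_k-\gamma_kq_k$.
3. *Dual step.* Set $\nu_k=[g_k(v_k)]_+$, $d_k=\Lambda^{-1}\nabla g_k(v_k)\nu_k$, $\eta_k=\|\nu_k\|^2/|d_k|^2$, and
$$q_{k+1}=\gamma_kq_k+\eta_kd_k,\qquad b_{k+1}=\gamma_kb_k+\eta_k\big(\langle d_k,v_k\rangle-\|\nu_k\|^2\big).$$
4. *Selection.* Set $\hat v_k=R_k(y_k-q_{k+1})$, $\hat w_k=R_k(w_k)$ and $\ell_k=\psi_k(v_k)+\frac12|\eta_kd_k|^2$. If $\psi_k(\hat v_k)\le\frac12(\psi_k(\hat w_k)+\ell_k)$, the step is *accepted* and $p_k=\hat v_k$. Otherwise it is *rejected* and $p_k=\hat w_k$.
5. *Output.* Set $\theta_k=\min\{1,[\langle p_k,y_k\rangle]_+/|p_k|^2\}$, $w_{k+1}=\theta_kp_k$ and $u_k=Ew_{k+1}$.

For affine constraints and a zero initial pair, Steps 2 and 3 amount to the multiplier update $\mu_{k+1}=\gamma_k\mu_k+\eta_k[g(v_k)]_+$, with $\Lambda q=\nabla g\,\mu$ and $b=\mathbf 1^\top\mu$. The multiplier $\lambda$ has been eliminated. As in ordinary MPC, and unlike the basic controller of [11], $u_k$ depends on the current sample $x_k$.

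The step $\eta_k$ is Polyak's [12]. Aggregation of cuts and the acceptance test come from bundle methods [8]. Radial scaling as a substitute for projection follows Renegar [14].

To describe the dual update, let
$$\mathcal D(q,b;y):=\langle q,y\rangle-\tfrac12|q|^2-b=\tfrac12|y|^2-\tfrac12|y-q|^2-b. \tag{10}$$
We call $(q,b)$ *valid* for $g_k$ if $g_k(w)\le0$ implies $\langle q,w\rangle\le b$.

**Lemma 9.** Under Assumption 2 and $\Lambda\succ0$, Algorithm 1 is well defined and has the following properties.

a) $g_k(w_{k+1})\le0$ and $\langle w_{k+1},w_{k+1}-y_k\rangle\le0$.

b) $b_{k+1}\ge0$. If $(q_k,b_k)$ is valid for $g_k$, so is $(q_{k+1},b_{k+1})$.

c) $\ell_k=\mathcal D(q_{k+1},b_{k+1};y_k)\ge\mathcal D(q_k,b_k;y_k)+\frac12|\eta_kd_k|^2$.

d) $|v_k|\le|y_k|$ and $|y_k-q_{k+1}|^2+2b_{k+1}\le|y_k|^2$.

**Proof.** a) Let $a=\|[g_k(v)]_+\|_\infty$. Convexity and $g_k(0)=-\mathbf 1$ give
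$$g_k(R_k(v))\le\frac{g_k(v)-a\mathbf 1}{1+a}\le0 .$$
Thus $p_k$ is feasible, and so is $\theta_kp_k$. The inner product in a) equals $\theta_k(\theta_k|p_k|^2-\langle p_k,y_k\rangle)$, which is nonpositive by the choice of $\theta_k$.

b) Since $\nu_k^\top g_k(v_k)=\|\nu_k\|^2$, the subgradient inequality gives
$$\nu_k^\top g_k(w)\ge\|\nu_k\|^2+\langle d_k,w-v_k\rangle\qquad\forall w .$$
Hence the pair $(d_k,\langle d_k,v_k\rangle-\|\nu_k\|^2)$ is valid. Taking $w=0$ gives $\langle d_k,v_k\rangle\ge\|\nu_k\|^2$. Both claims follow by taking nonnegative combinations. This also shows that $d_k=0$ implies $\nu_k=0$, so $\eta_k$ is well defined. The numerators in Steps 2 and 5 likewise vanish whenever their denominators do.

c) The number $\gamma_k$ maximizes $\mathcal D(\gamma q_k,\gamma b_k;y_k)$ over $\gamma\ge0$, and the maximum is $\frac12|\gamma_kq_k|^2=\psi_k(v_k)$. Step 3 adds $\eta_k\|\nu_k\|^2-\frac12|\eta_kd_k|^2=\frac12|\eta_kd_k|^2$ to this value.

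d) The dual values $\psi_k(v_k)$ and $\ell_k$ are nonnegative. Apply the second expression in (10) to each. ∎

The term $\zeta\Delta t\,\mathcal Q_1$ in (3) is the energy produced by an explicit Euler step. To avoid it, we use the storage function
$$S^{\mathcal C}(w):=w^\top\nabla\phi(w)-\phi(w),\qquad\phi(w):=\tfrac12|w|^2-J(w;0).$$
This is the Bregman distance of $\phi$ between $0$ and $w$. The next proof adapts the three-point argument of [1].

**Lemma 10.** Under Assumption 2 and $\Lambda\succ0$,
$$\tfrac12\|w\|_{Z^{-1}}^2\le\Delta t\,S^{\mathcal C}(w)\le\tfrac12w^\top\big(Z^{-1}+\Delta t(\bar\Sigma-\Sigma)\big)w, \tag{11}$$
$$S^{\mathcal C}(w_{k+1})-S^{\mathcal C}(w_k)\le-w_{k+1}^\top(\tilde Hw_{k+1}+\tilde Gx_k). \tag{12}$$

**Proof.** We have $\phi(w)=\frac1{2\Delta t}\|w\|_{Z^{-1}}^2+\frac12\|w\|_{\bar\Sigma}^2-f(w)$, so $\phi$ is convex. Every differentiable convex $\varphi$ with $\varphi(0)=0$ satisfies $w^\top\nabla\varphi(w)-\varphi(w)\ge0$. Applying this to the two convex functions in Assumption 2 a) gives (11).

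By definition, $\Lambda y_k=\nabla\phi(w_k)-\tilde Gx_k$ and $\Lambda w=\nabla\phi(w)+\nabla J(w;0)$. Also, $w^\top\nabla J(w;0)\ge w^\top\tilde Hw$. Lemma 9 a) therefore gives
$$w_{k+1}^\top\big(\nabla\phi(w_{k+1})-\nabla\phi(w_k)\big)\le-w_{k+1}^\top(\tilde Hw_{k+1}+\tilde Gx_k).$$
The left side equals
$$S^{\mathcal C}(w_{k+1})-S^{\mathcal C}(w_k)+\big[\phi(w_{k+1})-\phi(w_k)-\nabla\phi(w_k)^\top(w_{k+1}-w_k)\big].$$
The bracket is nonnegative by convexity, which proves (12). ∎

The right side of (12) contains neither the gain nor the constraints. Define
$$V_k:=\tfrac12\|x_k\|_P^2+\Delta t\,S^{\mathcal C}(w_k),\qquad\vartheta:=\max\big\{1,\lambda_{\max}\big(Z^{-1}+\Delta t(\bar\Sigma-\Sigma)\big)\big\}.$$

**Theorem 11.** Let Assumption 2 hold, together with one of the following:

(i) Assumption 4 holds, $\Delta t>0$ is arbitrary, and the averaged design is used.

(ii) Assumption 7 holds for the direct design, as it does whenever (3) holds for some $\zeta$.

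Then, for every gain $Z\succ0$ and every initial state, the loop formed by (1) and Algorithm 1 has the following properties.

a) $g_k(w_{k+1})\le0$ for all $k\ge0$. In particular, every applied input satisfies its constraints.

b) $V_{k+1}\le\varrho V_k$, where $\varrho:=(1+\varepsilon\Delta t/\vartheta)^{-1}<1$. In case (i), $\varepsilon$ is independent of $\Delta t$ and $Z$.

c) The origin is globally exponentially stable. More precisely, there is $K$, independent of the constraints $(g_k)$, such that for all $k\ge0$ and $t\in[k\Delta t,(k+1)\Delta t]$,
$$\|x(t)\|^2+\|w_k\|^2+\|q_{k+1}\|^2+b_{k+1}\le K\varrho^k\big(\|x_0\|^2+\|w_0\|^2\big).$$

**Proof.** By Lemma 8, inequality (8) holds in both cases. Part a) is Lemma 9 a).

Add (12) to (8) evaluated at $(w_{k+1},x_k)$. The supply rates cancel, and (11) gives
$$V_{k+1}-V_k\le-\frac{\varepsilon\Delta t}2\big(\|x_{k+1}\|_P^2+\|w_{k+1}\|^2\big)\le-\frac{\varepsilon\Delta t}\vartheta V_{k+1}.$$
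This proves b).

By (11), $V_k$ is bounded above and below by positive multiples of $\|x_k\|^2+\|w_k\|^2$. The intersample state is a bounded linear function of $(x_k,w_{k+1})$. Since $\nabla f$ is Lipschitz and vanishes at zero, $|y_k|$ is at most a constant times $\|x_k\|+\|w_k\|$. Finally, Lemma 9 d) gives $|q_{k+1}|\le2|y_k|$ and $b_{k+1}\le\frac12|y_k|^2$. None of these constants involves $(g_k)$, so c) follows from b). ∎

**Remark 12.** Parts a) and b) use the update only through Lemma 9 a). They remain true if Step 5 receives any other feasible point $p_k$, such as the exact projection of $y_k$ when that is cheap. Any state constraints in $g_k$ hold for the planned states in $w_{k+1}$. We do not claim that they hold for the plant state.

### 4.4 Necessity of the Condition

We next show that Assumption 4 is exact for the conclusion of Theorem 11 (i), apart from the boundary case in which (5) holds only nonstrictly.

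**Theorem 13.** Let $A_{\rm c}$ be Hurwitz, $n_w\ge2$, $f=\frac12\|\cdot\|_\Sigma^2$ and $\bar\Sigma=\Sigma$. Suppose that $\mathcal G({\rm i}\omega)+\mathcal G({\rm i}\omega)^*$ has a negative eigenvalue for some $\omega$. Then there is a gain $Z\succ0$ with the following property. For either design and every sufficiently small $\Delta t$, there are constraints $g_k(w)=a_k^\top w-1$, with $(a_k)$ bounded, under which some closed-loop trajectory satisfies $x_k\not\to0$.

**Proof.** Choose $\xi=\xi_1+{\rm i}\xi_2$ with ${\rm Re}\,\xi^*\mathcal G({\rm i}\omega)\xi<0$. After a small perturbation, we may assume that $\omega\ne0$ and that $\xi_1,\xi_2\in\mathbb R^{n_w}$ are linearly independent.

As $M$ ranges over the positive definite matrices, $(m_{jl}):=(\xi_j^\top M\xi_l)$ ranges over all positive definite $2\times2$ matrices. Hence $\xi^\top M\xi=m_{11}-m_{22}+2{\rm i}m_{12}$ takes every complex value. We can therefore choose $Z=M^{-1}$ so that $r_0:=({\rm i}\omega M+\mathcal G({\rm i}\omega))\xi$ satisfies
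$$\xi^\top r_0=0,\qquad{\rm Re}\,\xi^*r_0<0. \tag{13}$$

Let $z=e^{{\rm i}\omega\Delta t}$ and $\xi_x=(zI-A_{\rm d})^{-1}B_{\rm d}E\xi$. The sequences
$$w_k={\rm Re}(z^{k-1}\xi),\qquad x_k={\rm Re}(z^k\xi_x)$$
satisfy the plant equation with $u_k=Ew_{k+1}$. For small $\Delta t$, the number $z$ is nonreal and $\Lambda=\tilde H+M/\Delta t\succ0$. Also $B_{\rm c}E\xi\neq0$, since otherwise $\xi^*\mathcal G({\rm i}\omega)\xi=\xi^*H\xi>0$. Thus $\xi_x\ne0$ for small $\Delta t$, and $x_k\not\to0$.

It remains to make Algorithm 1 generate $(w_k)$. Define $y_k$ by Step 1 and put $n_k:=y_k-w_{k+1}$. Then
$$\Lambda n_k=-{\rm Re}(z^kr),\qquad r:=\frac{1-z^{-1}}{\Delta t}M\xi+\tilde H\xi+\tilde G\xi_x .$$
As $\Delta t\to0$, we have $r\to r_0$. By (13), $|\xi^\top r|<-{\rm Re}\,\xi^*r$ for small $\Delta t$. Consequently,
$$\pi_k:=\langle n_k,w_{k+1}\rangle=-\tfrac12{\rm Re}\big(\xi^*r+z^{2k}\xi^\top r\big)$$
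is bounded below by a positive constant. Set $g_k(w):=\langle n_k,w\rangle/\pi_k-1$. Its coefficient vector is bounded, and $w_{k+1}$ is the $|\cdot|$-projection of $y_k$ onto $\{g_k\le0\}$.

Since $|\xi^\top r|<|\xi^*r|$, the real and imaginary parts of $r$ are linearly independent. Hence $n_k$ and $n_{k-1}$ are not parallel, and the dual pair is reset at every $k\ge1$. Take $(q_0,b_0)=(0,0)$ as well. The algorithm then gives $v_k=y_k$, $\nu_k=|n_k|^2/\pi_k$, $q_{k+1}=n_k$ and $\hat v_k=w_{k+1}$. The step is accepted because $\ell_k=\psi_k(\hat v_k)\le\psi_k(\hat w_k)$. Finally, $\theta_k=1$ because $\pi_k>0$. ∎

This theorem uses matrix gains and time-varying constraints. For a fixed $g$, weaker conditions may suffice, as they do for the exact optimizer [6].

### 4.5 Distance to the Optimal Input

The input $u=0$ is also feasible and stabilizing, so we must show that Algorithm 1 actually optimizes. For a fixed $g$, let $w^*(x)$ minimize $J(\cdot;x)$ subject to $g\le0$. In the direct design, $w^*=w^\circ$. The next theorem is proved in the Appendix.

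**Theorem 14.** Let Assumption 2 hold with $g_k\equiv g$, and let $\tilde H\succ0$ and $(q_0,b_0)=(0,0)$. Drive Algorithm 1 by any sequence with $\|x_k\|\le X$, starting from $\|w_0\|\le X$. Then $\|w_k\|\le K$ for all $k$, and for $1\le k_0<k_1$,
$$\|w_{k_1}-w^*(x_{k_1})\|\le K\Big((k_1-k_0)^{-1/2}+\sum_{k=k_0}^{k_1-1}\|x_{k+1}-x_k\|\Big).$$
The constant $K$ depends only on $g$, $X$, and upper bounds for $\|\Lambda\|$, $\|\tilde H^{-1}\|$ and $\|\tilde G\|$.

In particular, for a constant $x$ the iterates converge to the optimizer. In closed loop we obtain the following.

**Corollary 15.** In case (i) of Theorem 11, fix $g$, $x_0$, $w_0$ and $s_0>0$, and let $(q_0,b_0)=(0,0)$. There is $K$ such that, for all $\Delta t\le1$, all $Z=\zeta I$ with $\zeta\Delta t\ge s_0$, and all $k\ge0$,
$$\|u_k-Ew^\circ(x_k)\|\le K\big((k+1)^{-1/2}+\Delta t^{1/3}\big).$$

**Proof.** The quantities $\Lambda$, $\tilde H^{-1}$, $\tilde G$ and $V_0$ are bounded uniformly in $(\Delta t,\zeta)$. Theorem 11 bounds $x_k$ uniformly, and Theorem 14 then bounds $w_k$. This settles $k=0$ and gives $\|x_{k+1}-x_k\|=O(\Delta t)$.

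For $k\ge1$, apply Theorem 14 with $k_1=k+1$ and $k_1-k_0=\min\{k,\lceil\Delta t^{-2/3}\rceil\}$. This gives
$$\|w_{k+1}-w^*(x_{k+1})\|=O(k^{-1/2}+\Delta t^{1/3}).$$
On bounded sets, $\nabla J(w;x_{k+1})-\nabla F(w;x_k)=Tw+\tilde Gx_{k+1}-Gx_k=O(\Delta t)$. By strong convexity, $\|w^*(x_{k+1})-w^\circ(x_k)\|=O(\Delta t)$. ∎

## 5 Examples

The examples below are verified by hand. We report no simulations or timings.

### 5.1 Stability

*DC motor.* The example of [11] has
$$A_{\rm c}=\begin{bmatrix}-4&-0.03\\0.75&-10\end{bmatrix},\qquad B_{\rm c}=\begin{bmatrix}2\\0\end{bmatrix},\qquad\Delta\tau=0.1 .$$
Its cost is $f=\|x_{1:N}\|^2+0.1\|u_{0:N-1}\|^2$, and $(\alpha,\beta)=(0.2,0.1)$ gives $c=5.2$. For $(\zeta,\Delta t)=(1000,1\,{\rm ms})$, that paper reports that its stability test fails and its step-size search does not terminate.

Here ${\rm Sym}(A_{\rm c})\preceq-3.97I$, so $\|A_h\|^2\le e^{-0.794}<0.453$. Write $u=Ew$. Using $(Cw)^\top(Cw+Dx)\ge-\frac14\|Dx\|^2$ and $\|Dx\|=\|A_hx\|$, we get
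$$w^\top(Hw+Gx)\ge0.2u^2-0.59\|x\|^2 .$$
With $P=0.4I$, the left side of (4) minus the right side is at most $-0.998\|x\|^2+0.8\|x\|\|u\|-0.2u^2$. This is negative for $x\ne0$. For $x=0$, (4) follows from $H\succ0$. Theorem 11 (i) therefore applies for every horizon, gain and sampling period.

The penalty on the dynamics can also be removed. In the condensed form, take $c=2$ and $f=0.1\|w\|^2$. Then $\|D\|^2\le0.453/0.547<0.83$, so $w^\top(Hw+Gx)\ge0.2u^2-0.42\|x\|^2$, and the same $P$ works. Corollary 15 now compares the input with that of exact MPC.

*Large loop gain.* Let $\dot x=-x+u$ and $N=1$. Use the condensed form with $C=B_h$, $D=A_h$, $c=1$ and $f=\frac12B_h^2u^2$. With $P=G=A_hB_h$, inequality (4) reads $-Gx^2<Hu^2$ and always holds.

Near the origin the optimal law is $u=-k_\circ x$, where $k_\circ=A_h/(2B_h)\to\infty$ as $\Delta\tau\to0$. If $k_\circ>1$ and $\Delta t$ is large, even this exact law is unstable, because its closed-loop pole is $e^{-\Delta t}-k_\circ(1-e^{-\Delta t})$. The small-gain theorem of [2] thus cannot apply. The averaged design is stable for every $\Delta t$.

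### 5.2 Computational Cost

Each sample needs one gradient of $f$, at most three evaluations of $g_k$, one product $\nabla g_k\,\nu$, and a fixed number of matrix-vector and inner products. There is no loop, and $\Lambda^{-1}$ is computed offline. Since $Z\succ0$ is arbitrary, one can also choose $\Lambda$ to be any multiple of $I$ that exceeds $\bar\Sigma+cC^\top C+T$. No matrix inverse is then needed.

## 6 Conclusion

We gave an explicit primal-dual controller that, under one continuous-time circle criterion, is globally exponentially stable and satisfies the input constraints at every gain and sampling period. Its direct version has the same properties under the earlier sampled-data condition (3), with the gain left free. For quadratic costs, the criterion is exact up to its boundary in the sense of Theorem 13.

Some limitations remain. The plant must be stable, as is necessary for global exponential stability with bounded inputs (see [9] for background on saturated systems), and constraints on the actual plant state are not guaranteed. The averaged design uses the plant matrices offline. We have not determined the exact stability condition for fixed constraints or the best exponent in Corollary 15.

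## Appendix: Proof of Theorem 14

We write $a\lesssim b$ when $a\le Kb$ for a constant of the kind allowed in the theorem. Let $\mathcal W:=\{g\le0\}$. By Lemma 9, all dual pairs are valid, and $\hat w_k=w_k\in\mathcal W$ for $k\ge1$.

**Step 1: Boundedness.** Put $\varsigma:=1/(\|\Lambda\|\|\tilde H^{-1}\|)\in(0,1)$. In the norm $|\cdot|$, the function $J(\cdot;x)$ is $\varsigma$-strongly convex and $1$-smooth. Hence $w\mapsto w-\Lambda^{-1}\nabla J(w;x)$ is $(1-\varsigma)$-Lipschitz. With Lemma 9 a), this gives
$$|w_{k+1}|\le|y_k|\le(1-\varsigma)|w_k|+|\Lambda^{-1}\tilde Gx_k| .$$
So $|w_k|,|y_k|\lesssim1$. By Lemma 9 d), the points $v_k$, $y_k-q_{k+1}$ and $\hat v_k$ are bounded as well.

For $k\geq1$, define
$$e_k^2:=J(w_k;x_k)-J(w^*(x_k);x_k),\qquad\delta_k:=\|x_{k+1}-x_k\|,\qquad\Omega:=\sum_{k=k_0}^{k_1-1}\delta_k ,$$
with $e_k\ge0$. By strong convexity, $w^*$ is Lipschitz and $|w_k-w^*(x_k)|\lesssim e_k\lesssim1$. It suffices to prove $e_{k_1}\lesssim(k_1-k_0)^{-1/2}+\Omega$, and we may assume $k_1-k_0\ge6$.

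**Step 2: The dual error.** For a valid pair $(q,b)$, expanding the squares gives
$$\min_{w\in\mathcal W}|w-y|^2-2\mathcal D(q,b;y)=\min_{w\in\mathcal W}\big\{|w-y+q|^2+2(b-\langle q,w\rangle)\big\}\ge0 .$$
Call the square root of this quantity $r(q,b;y)$. It is an infimum of functions that are $1$-Lipschitz in $y$, so it is $1$-Lipschitz in $y$. Put
$$r_k:=r(q_k,b_k;y_k),\qquad\tilde r_k:=r(q_{k+1},b_{k+1};y_k),\qquad t_k:=|\eta_kd_k| .$$
Lemma 9 c) then yields
$$\ell_k\le\min_{\mathcal W}\psi_k,\qquad\tilde r_k^2+t_k^2\le r_k^2,\qquad r_k\le\tilde r_{k-1}+|y_k-y_{k-1}|. \tag{14}$$

On bounded sets, $g$ is Lipschitz and has bounded subgradients. Thus $|d_k|\lesssim\|\nu_k\|$. Since $t_k=\|\nu_k\|^2/|d_k|$, it follows that $\|\nu_k\|\lesssim t_k$. The point $y_k-q_{k+1}$ is at distance $t_k$ from $v_k$, so $\|[g(y_k-q_{k+1})]_+\|_\infty\lesssim t_k$. Therefore $|\hat v_k-v_k|\lesssim t_k$, and
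$$\tfrac12\tilde r_k^2\le\psi_k(\hat v_k)-\ell_k\le\psi_k(\hat v_k)-\psi_k(v_k)\lesssim t_k. \tag{15}$$

**Step 3: The primal error.** By smoothness,
$$J(w;x_k)-J(w_k;x_k)\le\nabla J(w_k;x_k)^\top(w-w_k)+\tfrac12|w-w_k|^2=\psi_k(w)-\psi_k(w_k). \tag{16}$$
At the feasible point $w=w_k+\varsigma(w^*(x_k)-w_k)$, strong convexity bounds the middle expression by $-\varsigma e_k^2$. With (14), this gives
$$\psi_k(w_k)-\ell_k\ge\varsigma e_k^2. \tag{17}$$
Step 5 of the algorithm minimizes $\psi_k$ on the segment $[0,p_k]$, so $\psi_k(w_{k+1})\le\psi_k(p_k)$. By (16) and (17),
$$J(w_{k+1};x_k)-J(w^*(x_k);x_k)\le\varrho_k^2e_k^2,$$
where $\varrho_k=\sqrt{1-\varsigma/2}$ for an accepted step and $\varrho_k=1$ for a rejected one.

We next account for the change of $x$. Let $w,a\in\mathcal W$, $w^*=w^*(x)$, $e=(J(w;x)-J(w^*;x))^{1/2}$ and $\delta'=|\Lambda^{-1}\tilde G(x'-x)|$. Since $|w-w^*|\le e\sqrt{2/\varsigma}$,
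$$J(w;x')-J(a;x')\le e^2-\tfrac\varsigma2|a-w^*|^2+\delta'\big(|w-w^*|+|a-w^*|\big)\le\big(e+\delta'/\sqrt{2\varsigma}\big)^2 .$$
Hence, for a constant $K_1\ge1$,
$$e_{k+1}\le\varrho_ke_k+K_1\delta_k. \tag{18}$$

If $e_{k_1}\le2K_1\Omega$, we are done. Otherwise (18) gives
$$e_k\ge e_{k_1}/2\ge\Omega\qquad(k_0\le k\le k_1). \tag{19}$$
Summing (18) then shows that, for $k_0\le k<k_1$,
$$\sum_{k\le j<k_1,\ j\ {\rm accepted}}e_j\lesssim e_k+\Omega\lesssim e_k. \tag{20}$$
If at least half of the steps in $[k_0,k_1)$ are accepted, (19) and (20) give $e_{k_1}\lesssim(k_1-k_0)^{-1}$. We may therefore assume that at least half are rejected.

**Step 4: Path length.** We claim that
$$L_k:=\sum_{j=k}^{k_1-1}|y_{j+1}-y_j|\lesssim e_k\qquad(k_0\le k<k_1). \tag{21}$$
Divide $[k,k_1)$ into blocks, each a single accepted step or a maximal run of rejected steps. A rejected step has $w_{j+1}=\theta_jw_j$ with $\theta_j\in[0,1]$. During a run, the iterates therefore move monotonically along one ray. Every block $[j_0,j_1)$ thus satisfies
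$$\sum_{j=j_0}^{j_1-1}|w_{j+1}-w_j|=|w_{j_1}-w_{j_0}|\lesssim e_{j_0}+\sum_{j=j_0}^{j_1-1}\delta_j ,$$
where we used (18) and the Lipschitz continuity of $w^*$.

Each block starts at $k$, at an accepted step, or immediately after an accepted step. By (18)–(20), the sum over all blocks is $\lesssim e_k$. Since $|y_{j+1}-y_j|\lesssim|w_{j+1}-w_j|+\delta_j$, claim (21) follows.

**Step 5: Counting rejected steps.** Let $U_k:=(\tilde r_k+L_k)^2$. We have $U_{k_0}\lesssim1$, because $\tilde r_{k_0}\le|y_{k_0}|$. By (14),
$$U_k+t_k^2\le(r_k+L_k)^2\le U_{k-1}\qquad(k_0<k<k_1). \tag{22}$$
At a rejected step, (17) gives
$$\psi_k(\hat v_k)-\ell_k>\tfrac12\big(\psi_k(w_k)-\ell_k\big)\ge\tfrac\varsigma2e_k^2 .$$
Combining this with (15), (19) and (21), we obtain at every rejected step
$$e_{k_1}^2\lesssim t_k,\qquad U_k\le K_2t_k, \tag{23}$$
for a constant $K_2$. If $U_k>0$, then (22) and (23) imply
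$$\frac1{U_k}-\frac1{U_{k-1}}\ge\frac1{K_2^2+U_k}\ge\frac1{K_2^2+U_{k_0}} .$$

The interval $(k_0,k_1)$ contains at least $2l$ rejected steps, where $l:=\lfloor(k_1-k_0-2)/4\rfloor\ge1$. Since $U_k$ is nonincreasing, $U_k\lesssim1/l$ after the first $l$ of them. Summing (22) from that point on and applying (23) to the next $l$ rejected steps gives
$$l\,e_{k_1}^4\lesssim\sum t_k^2\lesssim1/l .$$
Therefore $e_{k_1}\lesssim l^{-1/2}\lesssim(k_1-k_0)^{-1/2}$. ∎
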